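# Multi-Label Noise Transition Matrix Estimation with Biased Sample Selection: Thresholds and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy multi-label learning, each of $q$ labels is flipped according to its own unknown transition matrix. The estimator of Li et al. recovers these matrices by comparing the training set with a selected subset, which must be clean and unbiased. We ask what can be recovered when the subset is as noisy as the rest of the data and its bias is unknown. We allow arbitrary dependence among the clean labels, and assume that the log-probability of selection is a polynomial of degree at most $r$ in them. For every $q$, $r$ and number of selected sets, we determine whether the transition matrices are generically identifiable. They are identifiable exactly when the equations outnumber the unknowns, with a single exception at four labels. In particular, for $q\ge5$, one selected set suffices up to $r=q-3$. If identifiability is required for every bias, the threshold drops to $r=q/2$, up to an additive $\sqrt q$. For $r\le q/2-\sqrt q$, we estimate the matrix of class $j$ with error $O(1/(\Delta_j\sqrt n))$, where $\Delta_j$ measures how strongly selection depends on that class, and we prove a matching lower bound.

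## 1 Introduction

A photograph of a harbor may carry the tags "boat", "water" and "sky". An annotator may miss any of them or add a wrong one. The usual model for such mistakes gives each class a $2\times2$ *transition matrix* of flip probabilities. Once the matrices are known, loss correction yields statistically consistent classifiers [2], [3]. The difficulty is to find them from noisy data.

Li et al. [1] proposed to use *label correlations* for this purpose. The correlations of the noisy labels alone do not suffice when the clean labels may depend on one another arbitrarily. They therefore select a subset of the examples, treat its labels for class $j$ as clean, and compare its correlations with those of the whole training set. The comparison is valid if selection preserves the law of another label given class $j$. If selection changes that law by $\Delta$, their error bound has a term proportional to $\Delta$ that no amount of data removes [1, Theorem 5].

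In this paper, we ask whether *the sampling bias itself can take the place of the clean labels*. A rule that prefers pictures of water reweights the clean label vectors. Seen through the noise, this reweighting is conjugated by the transition matrices. If the reweighting has some structure, a wrong guess of the matrices should destroy that structure. We show that very little structure is needed. It is enough that selection leaves the top three orders of interaction among the labels unchanged. These account for only $O(q^2)$ of the $2^q$ log-linear coefficients.

### 1.1 Contributions

- We classify generic identifiability for every number of labels, order of bias and number of selected sets (Theorem 1). We use no clean examples, no anchor points and no conditional independence among the clean labels.
- We locate a second threshold, near order $q/2$, for biases that need not be generic. Below it, the matrix of a class is identifiable exactly when selection depends on that class (Theorems 2 and 3).
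- In this lower range, we give an estimator whose error has no floor due to sampling bias. Its dependence on the sample size and the strength of the bias is optimal (Theorems 4 and 5).

### 1.2 Organization

Section 2 describes the model and earlier work. Section 3 states the identifiability results and defines the estimator. Section 4 bounds its error, and Section 5 concludes. The appendices contain the proofs and limitations.

## 2 Problem Setting

**Preliminaries.** Let $q\ge2$ and $N=2^q$. An instance $X$ has clean labels $Y\in\{0,1\}^q$ and noisy labels $\bar Y\in\{0,1\}^q$. We identify vectors in $\mathbb R^N$ with functions of $y=(y^1,\dots,y^q)$. Products, quotients, exponentials and logarithms of vectors are pointwise. For $1\le r\le q$, let $\mathcal P_r$ be the space of multilinear polynomials of degree at most $r$, and put
$$d=\dim\mathcal P_r=\sum_{i\le r}\binom qi .$$

**Noise transition matrix.** Given $(X,Y)$, the labels are flipped independently, class $j$ according to
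$$T^j=\begin{pmatrix}1-\rho^j_-&\rho^j_-\\ \rho^j_+&1-\rho^j_+\end{pmatrix},\qquad T^j_{ab}=\mathbb P(\bar Y^j=b\mid Y^j=a).$$
Write $T=(T^1,\dots,T^q)$ and $Q=\bigotimes_j(T^j)^\top$. A clean law $p$ produces the noisy law $Qp$.

**Sample selection.** There are $K\ge1$ selected sets, with membership indicators $Z_1,\dots,Z_K$. Let $p_0$ be the law of $Y$, and let $p_k$ be its law given $Z_k=1$. The *bias* of set $k$ is
$$\phi_k=\log(p_k/p_0).$$
Up to a constant, $\phi_k(y)$ equals $\log\mathbb P(Z_k=1\mid Y=y)$. We observe only the corresponding laws $\bar p_0,\dots,\bar p_K$ of $\bar Y$, or samples from them.

**Transition matrix estimation.** Single-label methods use anchor points [2], [3], selective classification [4], or an exponential-tilt model for sufficiently rich features [5]. Another line of work uses three conditionally independent views of the clean label [6], [7], as does Theorem 2 of [1]. Local identifiability results allow some dependence among the views of one hidden binary variable [8].

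The idea of comparing populations that share their error rates goes back to Hui and Walter [9]; see also [10]. There the populations differ in the prevalence of one hidden variable, and the measurements are conditionally independent given it. This is the closest precedent for a bias that depends on a single label. Here, all $q$ hidden labels may interact with each other and with the selection. Dependent continuous components have also been identified from multiple environments [11], [12]. In particular, our case $r=1$ is a discrete analogue of the independently modulated components of [11].

## 3 Estimating Transition Matrices with Biased Sample Selection

### 3.1 Identifiability of Transition Matrix

A parameter is a tuple $\theta=(T,p_0,\dots,p_K)$ satisfying the assumptions below, for a given $r$.

**Definition 1.** The matrix $T^j$ is *identifiable at* $\theta$ if every parameter $\theta'$ with the same noisy laws has $T'^j=T^j$. We call $T$ *generically identifiable* if all $T^j$ are identifiable at almost every $\theta$.

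#### 3.1.1 Assumptions

**Assumption 1.** $\rho^j_-+\rho^j_+<1$ for all $j$. Equivalently, $\det T^j>0$.

**Assumption 2.** Each $Z_k$ is independent of $\bar Y$ given $Y$.

**Remark 1.** Assumption 1 is also made in [1]. Assumption 2 gives $\bar p_k=Qp_k$ for all $k$, so the selected sets have the same noise as the population. It holds for any rule based on $X$, such as thresholding the scores of a network trained on other examples. It excludes the small-loss rule of [1], which reads an example's own noisy label.

**Assumption 3.** All $p_k$ are strictly positive, and $\phi_1,\dots,\phi_K\in\mathcal P_r$.

**Remark 2.** Apart from positivity, $p_0$ is unrestricted. For $r=1$, selection may change every class frequency but preserves the conditional odds ratios between labels. For general $r$, suppose that the features split into blocks that are independent given $Y$, each depending on at most $r$ labels. Keeping the examples whose blocks all pass separate tests then gives a bias in $\mathcal P_r$.

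#### 3.1.2 Theoretical results

Each selected set imposes $2^q-d$ equations on the $2q$ noise rates. This count decides identifiability in all cases but one.

**Theorem 1.** *$T$ is generically identifiable if and only if*
$$K(2^q-d)>2q\qquad\text{and}\qquad(q,r,K)\ne(4,1,1).$$
*If $K(2^q-d)<2q$, identifiability fails almost everywhere. In the other negative cases it fails on a nonempty open set.*

The least number of selected sets is therefore as follows.

| Order of the bias | Selected sets needed |
|---|---|
| $r\le q-3$ and $q\ge5$ | $1$ |
| $r=q-2$, or $(q,r)=(4,1)$ | $2$ |
| $r=q-1$ | $2q+1$ |
| $r=q$ | no number suffices |

The subcase $r=K=1$, $q\ge5$ follows from a theorem of Gour, Kraus and Wallach on stabilizers of qubit states [13]. The exception comes from the known symmetries of four-qubit states, also discussed there. We show that these symmetries can produce a second solution that respects all positivity constraints.

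A learned selection rule need not have a generic bias, since it is adapted to the data distribution. The next result covers every bias. Define
$$\partial_j\phi=\phi|_{y^j=1}-\phi|_{y^j=0},\qquad \Delta_j=\|\partial_j\phi\|_\infty,$$
where $\phi=\phi_1$ when $K=1$.

**Theorem 2.** *Let $K=1$ and $1\le r\le q/2-\sqrt q$. There is a null set $\mathcal E$ of laws on $\{0,1\}^q$, depending only on $q$ and $r$, with the following property. At every parameter with $\bar p_0\notin\mathcal E$, the matrix $T^j$ is identifiable if and only if $\Delta_j>0$.*

Only the noisy law of the whole population must be generic. The selection rule may be chosen with full knowledge of that law and of the noise. The range of $r$ is optimal up to the term $\sqrt q$.

**Theorem 3.** *Let $K=1$ and $r>q/2$. For almost every $p_0$ and every $j$, there is a bias $\phi\in\mathcal P_r$ with $\Delta_j>0$ under which $T^j$ is not identifiable, whatever $T$ is.*

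Theorem 1 is proved in Appendices B and C. Theorems 2 and 3 are proved in Appendices D and E.

### 3.2 The Proposed Estimator

For $K=1$, eliminating the clean law gives
$$\bar p_1=B(T,\phi)\,\bar p_0,\qquad B(T,\phi)=Q\operatorname{diag}(e^\phi)Q^{-1}.\tag{1}$$
Fix $\Lambda>1$. Let $\Theta_\Lambda$ be the compact set of pairs $(T,\phi)$ with $\det T^j\ge1/\Lambda$ for all $j$, $\phi\in\mathcal P_r$ and $\|\phi\|_\infty\le\Lambda$.

**Algorithm 1.**

1. Compute the frequency tables $\hat p_0$ and $\hat p_1$ of the noisy label vectors in the training set and in the selected set.
2. Return a minimizer $(\hat T,\hat\phi)$ of $\|\hat p_1-B(T,\phi)\hat p_0\|_2$ over $\Theta_\Lambda$.

## 4 Theoretical Analyses

### 4.1 Estimation Error Bound

Suppose that each table $\hat p_k$ is formed from at least $n$ independent draws from $\bar p_k$. The two tables may share examples. As in [1], errors are measured in the entrywise $\ell_1$ norm.

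**Theorem 4.** *In the setting of Theorem 2, let $\bar p_0\notin\mathcal E$. There is a constant $C=C(q,r,\Lambda,\bar p_0)$ such that, for every true $(T,\phi)\in\Theta_\Lambda$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat T^j-T^j\|_1\le\frac{C\,\bigl(1+\sqrt{\log(2/\delta)}\bigr)}{\Delta_j\sqrt n}\qquad\text{for all $j$ with }\Delta_j>0 .$$

**Remark 3.** In [1], dependence of the selection on classes other than $j$ leaves an error floor. Here it leaves none, and it also identifies the matrices of those classes. The constant $C$ is uniform over biases, including arbitrarily weak ones.

### 4.2 Lower Bound

**Theorem 5.** *Fix $p_0$, a class $j$, and $T$ with all $\det T^i>1/\Lambda$. There is $c>0$ with the following property. For every $n$ and every bias with $\|\phi\|_\infty\le\Lambda-1$ and $\Delta_j>0$, there is a second parameter, with $(T',\phi')\in\Theta_\Lambda$ and the same $\bar p_0$ and $\Delta_j$, such that any estimator of $T^j$ from independent samples of $n$ noisy label vectors from each of the two populations has error at least*
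$$c\min\{1,\ 1/(\Delta_j\sqrt n)\}$$
*with probability at least $1/3$ under one of the two parameters.*

Both theorems are proved in Appendix F.

## 5 Conclusion

A selected set can identify multi-label noise without being clean or unbiased. For a generic bias and at least five labels, one set suffices exactly up to order $q-3$. For arbitrary biases, the threshold lies between $q/2-\sqrt q$ and $q/2$. Below that window, the estimation error for a class is inversely proportional to the dependence of the selection on that class.

## Appendix A: Notation and Tools

**Coordinates.** The matrix $Q$ preserves total mass, and rescaling the $p_k$ only adds constants to the biases. We may therefore allow the $p_k$ to be unnormalized positive vectors. This affects neither identifiability nor genericity.

As coordinates, take the noise rates, the entries of $p_0$, and the exponentials of the coefficients of the $\phi_k$. Then
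$$\Phi(\theta)=(Qp_0,\dots,Qp_K)\in\mathbb R^{(K+1)N}$$
is a polynomial map in $2q+N+Kd$ variables.

Two parameters have the same image exactly when $p'_k=Ap_k$ for all $k$, where
$$A=Q'^{-1}Q=\bigotimes_iA_i,\qquad A_i=(T'^i)^{-\top}(T^i)^\top .$$
Each $A_i$ has column sums one and positive determinant, and $A_i=I$ means $T'^i=T^i$. When applied to $\mathbb R^N$, a $2\times2$ matrix with subscript $i$ acts on coordinate $i$. Put $\Pi=\operatorname{diag}(0,1)$.

**Lemma 1.** *If $A_i\ne I$, then neither $A_i\Pi A_i^{-1}$ nor $A_i^{-1}\Pi A_i$ is diagonal.*

*Proof.* The columns of $A_i$ are eigenvectors of $A_i\Pi A_i^{-1}$ with distinct eigenvalues. If that matrix is diagonal, the column sums force $A_i$ to be a permutation matrix. Its determinant is positive, so $A_i=I$. The same argument applies to $A_i^{-1}$. ∎

**A basic perturbation.** For $\tau>0$, we will use
$$A_j=\begin{pmatrix}1&-\tau\\0&1+\tau\end{pmatrix},\qquad A_i=I\quad(i\ne j).\tag{2}$$
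Since $A_j^{-1}$ is column-stochastic, $Q'=QA^{-1}$ defines valid transition matrices for every $T$. They satisfy $\|T'^j-T^j\|_1=2\tau\det T^j/(1+\tau)$.

**Dimension.** All sets and maps in our dimension arguments are definable in the ordered real field with exponentiation. This structure is o-minimal [16], which gives the following standard facts [17].

- A definable subset of $\mathbb R^m$ either has interior, or has dimension less than $m$ and measure zero.
- Closures and definable images do not increase dimension. If the fibers of a definable map have dimension at most $e$, the dimension of its domain is at most $e$ plus that of its image.
- A definable family of nonempty sets has a definable choice function. A definable function on an open set is $C^1$ on a dense open subset.

## Appendix B: Proof of Sufficiency in Theorem 1

### B.1 A rank criterion for global identifiability

Put $x_i=2y^i-1$, and let $x^{(i)}$ be $x$ with coordinate $i$ flipped. Let $\mathcal O$ be the $2q$-dimensional space of operators
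$$(ap)(x)=\sum_i\alpha_i(x_i)\,p(x^{(i)}),\qquad\alpha_i:\{\pm1\}\to\mathbb R .$$
Let $\mathcal O_j$ be the subspace in which only $\alpha_j$ may be nonzero. For $p>0$, define
$$L_p(a)=[ap/p]\in\mathbb R^N/\mathcal P_r .$$

**Condition $(R_j)$.** Suppose that $b\in\mathcal O_j$ and $a^{(0)},\dots,a^{(K)}\in\mathcal O$, and that for each $k$ the class $L_{p_l}(a^{(k)}+\delta_{kl}b)$ does not depend on $l\in\{0,\dots,K\}$. Then $b=0$ and all $a^{(k)}=0$.

**Lemma 2.** *If $(R_j)$ holds at one parameter, then $T^j$ is identifiable almost everywhere.*

The proof compares the tangent spaces at two solutions, an idea used for rigidity in [14] and for tensor decompositions in [15].

*Proof.* Condition $(R_j)$ says that a matrix with entries rational in $\theta$ is injective. It therefore holds almost everywhere.

We first compute $d\Phi$. The operator $Q^{-1}\dot Q$ is the sum of the matrices $(T^i)^{-\top}(\dot T^i)^\top$, each acting on its own coordinate. These have zero column sums, so their off-diagonal entries determine them. Hence $Q^{-1}\dot Q=a+\operatorname{diag}(h)$, where $a\in\mathcal O$ vanishes only if $\dot T=0$. It follows that
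$$Q^{-1}\dot{\bar p}_l=ap_l+u_lp_l,\qquad u_l=h+\dot p_l/p_l.\tag{3}$$
By Assumption 3, the $u_l$ are all congruent modulo $\mathcal P_r$. If all $\dot{\bar p}_l$ vanish, then $L_{p_l}(a)$ is independent of $l$. Condition $(R_j)$ with $b=0$ gives $a=0$, and then $\dot\theta=0$. So $d\Phi_\theta$ is injective almost everywhere.

Next, for almost every $\theta$, every $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ satisfies
$$\operatorname{im}d\Phi_\theta\subseteq\operatorname{im}d\Phi_{\theta'}.\tag{4}$$
Otherwise, on some open set we could choose a violating $\theta'$ as a $C^1$ function of $\theta$. Differentiating $\Phi(\theta'(\theta))=\Phi(\theta)$ would give (4), a contradiction. Since $d\Phi_\theta$ is injective, (4) is an equality.

Fix such $\theta$ and $\theta'$, with $(R_j)$ holding at $\theta$. For any $k$, multiplying $p'_k$ alone by $e^{ty^j}$ stays in the model. After applying $Q^{-1}$, the derivative of $\Phi$ along this curve is $(\delta_{kl}\sigma_jp_l)_l$, where $\sigma_j=A_j^{-1}\Pi A_j$. By equality in (4), it has the form (3) for some $a=a^{(k)}$.

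Write $\sigma_j=-b+\operatorname{diag}(g)$ with $b\in\mathcal O_j$ and $g\in\mathcal P_1$. Then $L_{p_l}(a^{(k)}+\delta_{kl}b)=-[u_l]$ is independent of $l$. Thus $b=0$, and Lemma 1 gives $T'^j=T^j$. ∎

Extra selected sets can be discarded, so it remains to treat four cases. Put $\chi=x_1\cdots x_q$. Multiplication by $\chi$ replaces each monomial in $x$ by its complement. Therefore
$$\chi g\in\mathcal P_r\iff g\text{ has no monomial of degree less than }q-r.\tag{5}$$

For the first two cases we use the laws
$$p_{\lambda,t}=e^{t\chi}\prod_i\lambda_i^{y^i},\qquad\lambda\in(0,\infty)^q,$$
with a common $t\ne0$. Their log-ratios lie in $\mathcal P_1$. Since $e^{-2t\chi}=\cosh2t-\chi\sinh2t$,
$$L_{p_{\lambda,t}}(a)=-\sinh(2t)\,[\chi g_\lambda(a)],\qquad g_\lambda(a)=\sum_i\alpha_i(x_i)\lambda_i^{-x_i}.$$
With $\alpha_i^\pm=\alpha_i(\pm1)$, we have
$$2g_\lambda(a)=\sum_i\Bigl(\frac{\alpha_i^+}{\lambda_i}+\alpha_i^-\lambda_i\Bigr)+\sum_i\Bigl(\frac{\alpha_i^+}{\lambda_i}-\alpha_i^-\lambda_i\Bigr)x_i.\tag{6}$$

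### B.2 The case $r=q-1$, $K=2q+1$

By (5), $L_{p_{\lambda,t}}(a)$ records exactly the constant term of (6). The $2q+1$ functions $1,\lambda_i,1/\lambda_i$ are linearly independent. Choose generic points $\lambda^{(0)},\dots,\lambda^{(K)}$, so that these functions remain independent on any $2q+1$ of them. Put $p_l=p_{\lambda^{(l)},t}$.

In $(R_j)$, the indices $l\ne k$ force $a^{(k)}=0$. Hence $L_{p_k}(b)=0$ for every $k$, which forces $b=0$.

### B.3 The case $r\le q-2$, $K=2$

By (5), $L_{p_{\lambda,t}}(a)$ now determines $g_\lambda(a)$. Take $\lambda^{(l)}=(l+1,\dots,l+1)$ for $l=0,1,2$. Fix $k$ in $(R_j)$, and let $\alpha_i$ be the coefficients of $a^{(k)}$.

For $i\ne j$, the function $\alpha_i^+/z-\alpha_i^-z$ takes the same value at $z=1,2,3$, so $\alpha_i=0$. Comparing the two indices $l\ne k$ then gives $\alpha_j=0$. Finally, the index $l=k$ gives $b=0$.

### B.4 The case $2\le r\le q-3$, $K=1$

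Here $q\ge5$, and by symmetry we may take $j=4$. For $(R_4)$, it suffices to make the map
$$(a,b)\mapsto L_{p_1}(a+b)-L_{p_0}(a)$$
injective on $\mathcal O\times\mathcal O_4$. Put $w=x_1x_2x_3$ and $\ell_i=\sum_{k\ne i}x_k$, and take
$$p_0=e^{t\chi(1+w)},\qquad p_1=p_0\exp\Bigl(\eta\sum_{i<k}x_ix_k\Bigr).$$
Then $p_0(x^{(i)})/p_0(x)=e^{-2t\psi_i}$, where $\psi_i=\chi$ for $i\le3$ and $\psi_i=\chi(1+w)$ for $i\ge4$. If $\beta(x_4)$ is the coefficient of $b$, the map equals
$$\Bigl[\sum_i\alpha_ie^{-2t\psi_i}\bigl(e^{-2\eta x_i\ell_i}-1\bigr)+\beta e^{-2t\psi_4}e^{-2\eta x_4\ell_4}\Bigr].$$
Substitute $\alpha_i=-x_i\gamma_i(x_i)/(2\eta)$ and let $\eta\to0$. The limit is
$$\Bigl[\sum_i\gamma_i\ell_ie^{-2t\psi_i}+\beta e^{-2t\psi_4}\Bigr].$$
It vanishes at $t=0$ because $r\ge2$. Dividing by $-2t$ and letting $t\to0$ gives $[\chi G]$, where
$$G=\sum_i\gamma_i\ell_i+\beta+w\Bigl(\sum_{i\ge4}\gamma_i\ell_i+\beta\Bigr).$$
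Injectivity is an open condition, so it suffices to prove it for this last map.

Suppose $[\chi G]=0$. By (5), $G$ has no monomial of degree at most two. Write
$$\gamma_i=s_i+c_ix_i,\qquad\beta=\beta_0+\beta_1x_4,\qquad s=\sum_is_i,\qquad s'=\sum_{i\ge4}s_i.$$
In degrees at most two, the term containing $w$ contributes only $s'(x_1x_2+x_1x_3+x_2x_3)$. Therefore
$$\beta_0=0,\qquad s-s_k+\beta_1\delta_{k4}=0,\qquad c_i+c_k+s'\,\mathbb I[i,k\le3]=0\quad(i\ne k).$$
The three pairs in any triple $\{i,4,5\}$ give $c_i=c_4=c_5=0$. Thus all $c_i$ vanish, and $s'=0$. Next, $s_1=s_2=s_3=s$, so $s=3s+s'$ gives $s=0$. Hence $s_k=0$ for $k\ne4$. It follows that $s_4=0$ and $\beta_1=0$, which proves injectivity.

### B.5 The case $r=K=1$, $q\ge5$

Theorem 4 of [13] states that, for $q\ge5$ and almost every $v\in\mathbb C^N$, the only operator $g_1\otimes\cdots\otimes g_q$ with $g_i\in GL_2(\mathbb C)$ that fixes $v$ is the identity. The exceptional set is constructible and null, so it lies in a proper algebraic subset. The conclusion therefore also holds for almost every real $v$.

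For $r=1$, the operator $B$ in (1) is a tensor product. Given a second solution $B'$, the operator $B^{-1}B'$ fixes $\bar p_0$, so generically $B=B'$. Then $A\operatorname{diag}(e^\phi)A^{-1}$ is diagonal, and so is each of its tensor factors. Generically $\phi$ depends on every label, and Lemma 1 gives $A_i=I$ for all $i$. ∎

## Appendix C: Proof of Necessity in Theorem 1

### C.1 Fewer equations than unknowns

If $K(N-d)<2q$, the domain of $\Phi$ has larger dimension than its target. Near almost every parameter, $\Phi$ has constant rank, so its fiber has positive dimension. Since $T$ and $\Phi(\theta)$ determine $\theta$, the tuple $T$ varies along this fiber.

### C.2 As many equations as unknowns

The number $N-d$ is $0$, $1$, $q+1$, or greater than $2q$. Hence $K(N-d)=2q$ occurs only for $r=q-1$ and $K=2q$. In this case, $\log(p/p')\in\mathcal P_r$ means $\Psi(p)=\Psi(p')$, where
$$\Psi(p)=\sum_x\chi(x)\log p(x).$$

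Let $A$ be the $q$-th tensor power of $\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Since $\Psi$ vanishes on product laws, $\Psi(Ap_{\lambda,t})=t\,h(\lambda,t)$ with $h$ analytic. Differentiating at $t=0$ gives
$$h(\lambda,0)=\prod_i\Bigl(\frac{2\lambda_i-1}{2\lambda_i+1}-\frac{\lambda_i-2}{\lambda_i+2}\Bigr)=\prod_i\frac6{z_i},\qquad z_i=5+2\lambda_i+\frac2{\lambda_i}.$$
Let $\Sigma$ be the set on which $\prod_iz_i=10^q$ and all $\lambda_i\ne1$. The gradient of $h(\cdot,0)$ is nonzero there.

The functions $1,\lambda_i,1/\lambda_i$ are linearly independent on $\Sigma$. Indeed, $\Sigma$ is invariant under each inversion $\lambda_i\mapsto1/\lambda_i$. Any linear relation therefore has equal coefficients on $\lambda_i$ and $1/\lambda_i$, so it is affine in $z$. But the set $\{z\in(9,\infty)^q:\prod_iz_i=10^q\}$ lies in no hyperplane.

Choose $2q+1$ points $\lambda^{(l)}\in\Sigma$ on which these functions are independent. For small $t\ne0$, the implicit function theorem lets us move the points slightly so that $h(\lambda^{(l)},t)=(6/10)^q$ for all $l$. Independence persists. Put $p_l=p_{\lambda^{(l)},t}$.

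Let $\theta$ have noise $Q=A^2$ and clean laws $p_l$. Let $\theta'$ have noise $Q'=A$ and clean laws $Ap_l$. Both are interior parameters, and they have the same image.

By (3), (5) and (6), the choice of points makes $d\Phi_\theta$ injective. The dimensions are equal, so $\Phi$ is a local diffeomorphism at $\theta$. Every parameter near $\theta'$ therefore has the same noisy laws as a parameter near $\theta$, with different transition matrices.

### C.3 The exception $(q,r,K)=(4,1,1)$

On each noisy label, use the coordinates $\bigl(p(0)+p(1),\,4p(1)-4p(0)\bigr)$. Symmetric noise with rate $\rho\in(0,1/2)$ sends the two clean values to $(1,\mp\kappa)$, where $\kappa=4(1-2\rho)\in(0,4)$.

A positive matrix $\begin{pmatrix}a&b\\c&a\end{pmatrix}$ with $bc<a^2$ has distinct positive eigenvalues and eigenvectors $(1,\pm\sqrt{c/b})$. If $c/b<16$, it is therefore a valid tensor factor of the operator (1), with $\kappa^2=c/b$.

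Put
$$J=\frac13\begin{pmatrix}4&5\\-5&-4\end{pmatrix},\qquad E=e_1\otimes e_1-e_2\otimes e_2 .$$
Then $J^2=-I$ and $(J\otimes J)E=-E$, so $J^{\otimes4}$ fixes $v_0=E\otimes E$. Define
$$B_1=B_3=\begin{pmatrix}10&1\\15&10\end{pmatrix},\qquad B_2=B_4=\begin{pmatrix}5&7\\1&5\end{pmatrix},$$
and put $B'_i=(-1)^{i+1}B_iJ$. Explicitly,
$$B'_1=B'_3=\frac13\begin{pmatrix}35&46\\10&35\end{pmatrix},\qquad B'_2=B'_4=\begin{pmatrix}5&1\\7&5\end{pmatrix}.$$
All of these are valid factors, and $(\bigotimes B_i)v_0=(\bigotimes B'_i)v_0$. The two values of $(\kappa_1^2,\kappa_2^2)$ are $(15,1/7)$ and $(5/23,7)$.

The coefficient of $(1,x_1\kappa_1)\otimes(1,x_2\kappa_2)$ in $E$ is $\frac14\bigl(1-x_1x_2/(\kappa_1\kappa_2)\bigr)$. It is positive in both cases, because $\kappa_1\kappa_2>1$. We thus have two interior parameters with $\bar p_0=v_0$, the same $\bar p_1$, and different noise.

It remains to extend this to an open set. Let $F$ be the fixed space of $J^{\otimes4}$. For $v\in F$, let $V(v)$ be the span of the vectors obtained by applying a $2\times2$ matrix to one coordinate of $v$. We claim that $F+V(v)=\mathbb R^{16}$ for a dense set of $v\in F$.

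This is a polynomial rank condition, so it suffices to check one complex $v$. In an eigenbasis $f_0,f_1$ of $J$, the complexification of $F$ is spanned by the basis tensors of even weight. For $v=f_{0000}+f_{1111}$, the space $V(v)$ contains all eight basis tensors of odd weight. This proves the claim.

Choose such a real $v$ close to $v_0$. The map $(g_1,\dots,g_4,u)\mapsto(\bigotimes g_i)u$ on $GL_2(\mathbb R)^4\times F$ is a submersion at $(I,\dots,I,v)$. Hence every $\tilde v$ near $v$ is fixed by some $\bigotimes_i g_iJg_i^{-1}$ with all $g_i$ near $I$.

Now take any parameter with $\bar p_0=\tilde v$ and factors $\tilde B_i$ near $B_i$. The factors $(-1)^{i+1}\tilde B_ig_iJg_i^{-1}$ give the same $\bar p_1$ and lie near $B'_i$. By continuity, their eigenvalues are positive, their eigenvectors define valid transition matrices, and the resulting clean laws are positive. So identifiability fails on an open set. ∎

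## Appendix D: Proof of Theorem 2

We use the standard fact that a nonzero multilinear polynomial of degree at most $r$ is nonzero at $2^{q-r}$ or more points of the cube. We also need a dimension bound, proved by the trace argument familiar from uncertainty principles [18].

**Lemma 3.** *Let $W\subseteq(\mathbb R^N)^k$ be a subspace invariant under a group of signed permutations that is transitive on the $N$ positions of each component. Fix at most $m$ positions in each component. The elements of $W$ supported on these positions form a space $V$ of dimension at most $m\dim W/N$.*

*Proof.* The orthogonal projection $P_W$ commutes with the group. Its diagonal is therefore a constant $\pi_i$ on component $i$, and $N\sum_i\pi_i=\dim W$. We have $P_V\preceq P_W$, and the diagonal of $P_V$ vanishes off the chosen positions. Hence $\dim V=\operatorname{tr}P_V\le m\sum_i\pi_i$. ∎

The following stability estimate gives both Theorem 2 and Theorem 4.

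**Lemma 4.** *Let $1\le r\le q/2-\sqrt q$. There is a null cone $\mathcal E\subset\mathbb R^N$ with the following property. For every $\nu\notin\mathcal E$ and $\Lambda>1$, there is $\gamma>0$ such that, for all $(T,\phi),(T',\phi')\in\Theta_\Lambda$,*
$$\|(B(T,\phi)-B(T',\phi'))\nu\|_2\ge\gamma\Bigl(\max_i\|\partial_i\phi\|_\infty\|T^i-T'^i\|_1+\|\phi-\phi'\|_\infty\Bigr).$$

*Proof.* We describe all limits of normalized differences $B-B'$, and show that their kernels cover only a null set.

**Step 1: Normalized differences.** Write $A_i=I+t_iE_i$, where $t_i\ge0$ and $E_i$ has norm one and zero column sums. On $\Theta_\Lambda$, the number $t_i$ is comparable to $\|T^i-T'^i\|_1$. We may thus replace the bracket in the lemma by
$$\varepsilon=\max_it_i\|\partial_i\phi\|_\infty+\|\phi-\phi'\|_\infty,$$
and assume $\varepsilon>0$. Put
$$u_i=t_i\partial_i\phi/\varepsilon,\qquad v=(\phi-\phi')/\varepsilon,\qquad C_i=(E_i\Pi-\Pi E_i)A_i^{-1}.$$
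We regard $u_i$ as a function on the whole cube that does not depend on $y^i$.

We have $A_i\Pi A_i^{-1}-\Pi=t_iC_i$. The matrix $C_i$ is never diagonal. For $t_i>0$, this is Lemma 1. For $t_i=0$, its off-diagonal entries are those of $E_i$ up to sign, and these do not both vanish.

Let $\mu(a,b)=\int_0^1e^{sa+(1-s)b}\,ds>0$, so that $e^a-e^b=\mu(a,b)(a-b)$. Put $\omega_i=\mu(\phi|_{y^i=1},\phi|_{y^i=0})$ and $D=\operatorname{diag}(e^\phi)$. Since $e^\phi=e^\phi|_{y^i=0}+y^i\omega_i\partial_i\phi$,
$$A_iDA_i^{-1}-D=t_iC_i\operatorname{diag}(\omega_i\partial_i\phi).\tag{7}$$
Define
$$M=\varepsilon^{-1}Q'^{-1}(B-B')Q'=\varepsilon^{-1}\bigl(ADA^{-1}-\operatorname{diag}(e^{\phi'})\bigr).$$
Telescoping (7), with $A_{<i}=A_1\cdots A_{i-1}$, gives
$$M=\sum_iA_{<i}C_i\operatorname{diag}(\omega_iu_i)A_{<i}^{-1}+\operatorname{diag}\bigl(\mu(\phi,\phi-\varepsilon v)\,v\bigr).\tag{8}$$

Consider all data $\xi=(T',(t_i,E_i)_i,\varepsilon,u,\phi,v)$ obtained in this way, for all $\Lambda$. Let $\Xi$ be the closure of this set within the region where all $\det T'^i$ and $\det A_i$ are positive. Formula (8) defines $M(\xi)$ continuously on $\Xi$, including where $\varepsilon=0$. Set
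$$\mathcal E=\bigcup_{\xi\in\Xi}Q'\ker M(\xi).$$
If no $\gamma$ works for some $\nu$ and $\Lambda$, then a sequence of bounded data has $MQ'^{-1}\nu\to0$. A convergent subsequence shows that $\nu\in\mathcal E$. It remains to prove that $\dim\mathcal E<N$.

**Step 2: Properties of the limits.** For $s\in\mathbb R^q$, let
$$W_s=\{(s_i\partial_if)_i:f\in\mathcal P_r\}.$$
Let $\mathcal W$ be the closure of this family in the union of the Grassmannians. It is compact and has dimension at most $q$. Each $W\in\mathcal W$ has dimension at most $d$.

Each $W\in\mathcal W$ also satisfies the hypothesis of Lemma 3. Indeed, flipping coordinate $k$ in $f$ flips that coordinate in every component and negates component $k$. These signed permutations preserve every $W_s$, and hence every limit.

The following properties hold before taking limits and are closed conditions, so they hold on $\Xi$.

- (a) We have $u_i\in\mathcal P_{r-1}$, $v\in\mathcal P_r$, and $\max_i\|u_i\|_\infty+\|v\|_\infty=1$. Also, $u_i$ does not depend on $y^i$.
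- (b) We have $\varepsilon u_i=t_i\partial_i\phi$, and the vectors $u_i$ and $\partial_i\phi$ are linearly dependent.
- (c) The tuple $u$ lies in some $W\in\mathcal W$.
- (d) Split $M$ into four blocks according to $y^i$. Each off-diagonal block is the corresponding entry of $C_i$ times $A_{-i}\operatorname{diag}(\omega_iu_i)A_{-i}^{-1}$. Here $A_{-i}=\bigotimes_{k\ne i}A_k$, and these matrices have size $N/2$.

Let $m=\operatorname{rank}M$. Since $C_i$ is not diagonal, (d) gives
$$|\operatorname{supp}u_i|\le2m\qquad\text{for all }i.\tag{9}$$
If some $u_i\ne0$, its support has at least $2^{q-r+1}$ points. If all $u_i$ vanish, then $v\ne0$ and $m=|\operatorname{supp}v|$. In both cases,
$$m\ge2^{q-r}.\tag{10}$$

**Step 3: Counting the kernels.** Fix $m$ and the set $S=\{i:u_i\ne0\}$. There are finitely many choices. Let $\psi$ be obtained from $\phi$ by setting $y^i=0$ for all $i\in S$.

For $i\in S$, the function $\psi$ does not depend on $y^i$. For $i\notin S$, property (b) shows that either $A_i=I$ or $\partial_i\phi=0$. Hence $\operatorname{diag}(e^{-\psi})$ commutes with every $A_i$, and with $C_i$ for $i\in S$.

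Multiplying (8) on the left by this matrix therefore replaces $\phi$ by $\tilde\phi=\phi-\psi$, without changing the kernel. The function $\tilde\phi$ is determined by the $\partial_i\phi$ with $i\in S$. By (b), each of these is a scalar multiple of $u_i$.

We now bound the dimension of the data with $\tilde\phi$ in place of $\phi$.

- The entries $T'$, $(t_i,E_i)_i$ and $\varepsilon$ contribute at most $4q+1$.
- By (c), (9) and Lemma 3, the tuple $u$ contributes at most $q+2md/N$.
- Given $u$, the function $\tilde\phi$ contributes at most $q$.
- Given all of these, $v$ contributes at most $2md/N$.

To justify the last item, suppose that $v$ and $\tilde v$ both give rank $m$. The two matrices differ by a diagonal matrix of rank at most $2m$. The function $z\mapsto\mu(a,a-\varepsilon z)z$ is strictly increasing, so $|\operatorname{supp}(v-\tilde v)|\le2m$. Lemma 3, applied to $\mathcal P_r$, places $v-\tilde v$ in a finite union of spaces of dimension at most $2md/N$.

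Each kernel has dimension $N-m$. Therefore, by (10),
$$\dim\mathcal E\le\max_{2^{q-r}\le m\le N}\Bigl\{N+6q+1-m\Bigl(1-\frac{4d}N\Bigr)\Bigr\}.$$
Hoeffding's inequality gives $d/N\le e^{-2}$, so $1-4d/N>0.45$. The hypothesis on $r$ forces $q\ge8$, and hence
$$m\ge2^{\sqrt q}\,2^{q/2}\ge7\cdot2q.$$
Thus $m(1-4d/N)>6.3q>6q+1$, and $\dim\mathcal E<N$. ∎

*Proof of Theorem 2.* Since $\mathcal E$ is a null cone, it meets the probability simplex in a null set. Let $\bar p_0\notin\mathcal E$. Any two parameters with the same noisy laws satisfy $(B-B')\bar p_0=0$, and their pairs lie in a common $\Theta_\Lambda$. Lemma 4 gives $T'^j=T^j$ whenever $\Delta_j>0$.

Conversely, if $\Delta_j=0$, the perturbation (2) commutes with $\operatorname{diag}(e^\phi)$. For small $\tau$, the laws $Ap_0$ and $Ap_1$ are positive and have the same bias $\phi$. So $T^j$ is not identifiable. ∎

## Appendix E: Proof of Theorem 3

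Write $y=(y^j,z)$. Let $\mathcal Q$ be the space of multilinear polynomials of degree at most $r-1$ in $z\in\{0,1\}^{q-1}$. Since $2(r-1)\ge q-1$, we have $2\dim\mathcal Q>N/2$.

We first show that
$$w\mathcal Q+\mathcal Q=\mathbb R^{N/2}\tag{11}$$
for all $w$ outside a proper algebraic set. It suffices to find one such $w$. Elements of $\mathcal Q$ take arbitrary values on any Hamming ball of radius $r-1$, because the evaluation matrix of the monomials is triangular after recentering. The balls around $(0,\dots,0)$ and $(1,\dots,1)$ cover the cube. Hence (11) holds when $w$ is the indicator of the first ball.

Put $o(z)=p_0(1,z)/p_0(0,z)$. For almost every $p_0$, condition (11) holds with $w=1/(1-\tau o)$ for every rational $\tau\in(0,1/\max o)$. Fix such a $\tau$, and let $A$ be the perturbation (2).

For small $u\in\mathcal Q$, put $\phi=(1-y^j)u(z)$ and $p_1=e^\phi p_0$. Then $Ap_0$ and $Ap_1$ are positive, and
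$$\log\frac{Ap_1}{Ap_0}=(1-y^j)F(u),\qquad F(u)=\log\frac{e^u-\tau o}{1-\tau o}.$$
We have $F(0)=0$ and $dF_0(u)=wu$. By (11), the induced map $\mathcal Q\to\mathbb R^{N/2}/\mathcal Q$ is a submersion at zero. Its zero set near zero is a manifold of dimension $2\dim\mathcal Q-N/2>0$.

Choose a nonzero $u$ in this set. Then $\Delta_j>0$, and both $(p_0,p_1)$ and $(Ap_0,Ap_1)$ satisfy Assumption 3. With noise $Q$ and $QA^{-1}$ respectively, they give the same noisy laws and different matrices for class $j$. ∎

## Appendix F: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We have $\mathbb E\|\hat p_k-\bar p_k\|_2\le n^{-1/2}$. In a table formed from $n_k$ draws, changing one draw changes this norm by at most $\sqrt2/n_k$. McDiarmid's inequality and a union bound give, with probability at least $1-\delta$,
$$\|\hat p_k-\bar p_k\|_2\le\eta:=\frac{1+\sqrt{\log(2/\delta)}}{\sqrt n},\qquad k=0,1.$$
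Let $L$ bound the operator norm of $B$ on $\Theta_\Lambda$, and put $\hat B=B(\hat T,\hat\phi)$. By (1), the true pair has objective value at most $(1+L)\eta$, so the minimizer does too. Therefore
$$\|(B-\hat B)\bar p_0\|_2=\|\bar p_1-\hat B\bar p_0\|_2\le2(1+L)\eta .$$
Lemma 4 gives the result with $C=2(1+L)/\gamma$. ∎

*Proof of Theorem 5.* Take $A$ as in (2), and define
$$Q'=QA^{-1},\qquad p'_0=Ap_0,\qquad p'_1=e^\phi p'_0/\zeta,$$
where $\zeta$ is the normalizing constant. Then $\bar p'_0=\bar p_0$, and $\Delta_j$ is unchanged. All implied constants below are independent of $n$ and $\phi$.

Applying (7) to $A_j^{-1}$ gives $\|A^{-1}DA-D\|=O(\tau\Delta_j)$. Since $\zeta\bar p'_1=QA^{-1}DAp_0$, it follows that
$$\zeta=1+O(\tau\Delta_j),\qquad\|\bar p'_1-\bar p_1\|_2=O(\tau\Delta_j).$$
As $\Delta_j\le2\Lambda$, the new parameter is valid and has $(T',\phi')\in\Theta_\Lambda$ for all $\tau$ below a fixed constant.

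Moreover, $\bar p_1\ge e^{-\Lambda}\bar p_0>0$, so
$$\mathrm{KL}(\bar p'_1\,\|\,\bar p_1)\le\sum_y\frac{(\bar p'_1(y)-\bar p_1(y))^2}{\bar p_1(y)}=O(\tau^2\Delta_j^2).$$
Let $\tau$ be a small constant times $\min\{1,1/(\Delta_j\sqrt n)\}$. By Pinsker's inequality, the two laws of the data are within total variation distance $1/3$. Under one of them, any estimator therefore has error at least
$$\tfrac12\|T'^j-T^j\|_1=\frac{\tau\det T^j}{1+\tau}$$
with probability at least $1/3$. ∎

## Appendix G: Limitations

- Algorithm 1 solves a nonconvex problem on tables with $2^q$ entries, and the constant in Theorem 4 is not explicit. The rate is optimal in $n$ and $\Delta_j$, but we claim neither running time nor sample size polynomial in $q$. We report no experiments.
- The noise must be instance-independent, selection must not read the noisy labels, and every clean label vector must have positive probability.
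- The negative results concern methods that observe only the noisy labels of the population and of the selected sets. Further information about the instances can help in those cases.
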